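# LEPSKI'S ADAPTATION PROBLEM MAY HAVE NO SOLUTION FOR THE $\mathbb L_2$-LOSS

Claude

*Autonomous unpublished manuscript*

We exhibit two nested compact, nonconvex subsets of $\mathbb L_2([0,1])$, both with nonparametric minimax rates, over which no estimator is simultaneously rate minimax for the squared $\mathbb L_2$-loss in Gaussian white noise. Along a sequence of noise levels $\varepsilon$, every estimator loses a power of $\log(1/\varepsilon)$. If the sets may depend on $\varepsilon$, the failure can be complete: an estimator with a moderate risk on the larger set gains essentially nothing on the smaller one. We also show that Birgé's oracle inequality for nested projection estimators survives, with an additive term of order $\varepsilon^2$, when one arbitrary estimator is added to the family, but not when two are.

*AMS subject classifications:* Primary 62C20, Secondary 62G05.
*Keywords and phrases:* Adaptation, Lepski's method, lower bounds, oracle inequalities.

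## 1 Introduction

This paper has two objectives. The first is to show that the adaptation problem studied by Lepski can be unsolvable in its most favourable setting, that of two nested sets and the $\mathbb L_2$-loss. The second is to determine how many arbitrary estimators the oracle inequality of Birgé (2001) can accommodate.

We observe

$$(1.1)\qquad dY_\varepsilon(t)=s(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le 1,$$

with $\varepsilon$ known and $s\in\mathbb L_2([0,1])$. For an estimator $\hat s$ and a set $\mathcal S$ we write

$$r[\hat s,\mathcal S](\varepsilon)=\sup_{s\in\mathcal S}\mathbb E_s\|\hat s-s\|^2,\qquad r_M[\mathcal S](\varepsilon)=\inf_{\hat s}r[\hat s,\mathcal S](\varepsilon).$$

Given a nested family of sets, the problem of Lepskii (1991) is to find one estimator whose maximal risk on each set is of the order of the minimax risk. Birgé (2001, Section 1) summarizes Lepski's hypotheses in five assumptions. The first four hold trivially for a family of two nested sets. The fifth asks that the losses of the minimax estimators be concentrated. Birgé then recasts the problem as the search, for a given family of estimators $\hat s_m$, of an estimator $\tilde s$ such that

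$$(1.2)\qquad \mathbb E_s\|\tilde s-s\|^2\le C\inf_m\mathbb E_s\|\hat s_m-s\|^2\qquad\text{for all }s.$$

He obtains (1.2), with a universal $C$, for projection estimators on nested linear spaces, where concentration comes from $\chi^2$ inequalities.

There is a good reason to suspect that concentration is superfluous for this loss. One can split the observation into two independent copies with noise level $\varepsilon\sqrt2$, compute the estimators on the first and aggregate them with the second (Nemirovski, 2000). For two sets this gives

$$(1.3)\qquad r[\tilde s,\mathcal S_i](\varepsilon)\le r_M[\mathcal S_i](\varepsilon\sqrt2)+3\varepsilon^2,\qquad i=1,2.$$

In the same spirit, Yang (2000a, b) obtains adaptation over countable collections of classes in density estimation and regression. A term of order $\varepsilon^2$ is unavoidable, as one sees when $\mathcal S_1$ is a single point. Apart from this, the only restriction in (1.3) is that the minimax risks should vary regularly with the noise level, which looks like an artefact of splitting.

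We show that it is not. Our results are as follows.

1. For given $\varepsilon$, there are finite sets $\mathcal S_1\subset\mathcal S_2$, with essentially any prescribed minimax risks, for which one can hardly do better than to ignore $\mathcal S_1$ (Theorem 4.1).
2. For each $\kappa<1/4$, there are two fixed compact sets, with $r_M/\varepsilon^2\to\infty$, on which adaptation costs at least a factor $(\log(1/\varepsilon))^\kappa$ along a sequence of noise levels (Theorem 4.2). For an infinite nested family, adaptation uniformly over the family can fail at every small noise level (Theorem 4.3).
3. Inequality (1.2) fails for the least squares estimators on two nested finite sets, even if $\varepsilon^2$ is added to the infimum (Theorem 4.4).
4. With this additive term, (1.2) holds for Birgé's family enlarged by any single estimator (Theorem 6.1).

A price for adaptation is classical for pointwise losses (Lepskii, 1990; Brown and Low, 1996). It also appears for the quadratic loss under strongly correlated noise (Kotekal and Gao, 2023). The closest example known to us is due to Abraham, Castillo and Roquain (2021). They prove a loss in adapting to the signal strength of a sparse vector, for classification and multiple testing risks, in a regime where the expected number of errors tends to zero. We know of no earlier example with white noise, the $\mathbb L_2$-loss and minimax risks much larger than $\varepsilon^2$.

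Our sets are made of binary vectors near the threshold of exact recovery. This threshold and the selectors we use are studied by Butucea, Ndaoud, Stepanova and Tsybakov (2018) and Butucea, Mammen, Ndaoud and Tsybakov (2021). What we exploit is the difference between knowing the number of nonzero coordinates exactly and knowing it up to one unit.

As for positive results, selection without splitting is available for Lipschitz estimators (Bellec and Zhang, 2021). Baraud, Giraud and Huet (2014) allow arbitrary estimators, but their bound includes the cost of approximating each of them by a linear model. With a nested list of models, that bound is never of smaller order than the best projection risk. Theorem 6.1 has no such term.

## 2 Preliminary considerations

### 2.1 The framework

After choosing an orthonormal basis, we identify $s$ with its coefficients and observe $Y_i=s_i+\varepsilon Z_i$, where the $Z_i$ are i.i.d. $\mathcal N(0,1)$. By scaling, statements for a given $\varepsilon$ reduce to $\varepsilon=1$, in which case we drop $\varepsilon$ from the notation. Estimators may be randomized. We denote by $\varphi$ the standard normal density and set $Q(t)=\int_t^\infty\varphi$. The letters $c$ and $C$ stand for positive constants which may change from line to line.

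### 2.2 Some properties of products

Let $\mathcal S'$ and $\mathcal S''$ live on disjoint blocks of coordinates. Estimating each block separately gives $r_M[\mathcal S'\times\mathcal S'']\le r_M[\mathcal S']+r_M[\mathcal S'']$, and similarly for countably many blocks. Conversely, if $s''$ is fixed or drawn from a fixed prior, the second block of observations is a mere randomization for the estimation of $s'$. Lower bounds for one factor therefore carry over to the product.

On the cube $\{0,v\}^N$, with $\varepsilon=1$, the Bayes estimator for the uniform prior has a constant risk $N\rho(v)$, which is thus the minimax risk. The function $\rho$ is continuous and positive on $(0,\infty)$ and tends to $0$ at $0$. Hence every positive number is the minimax risk of some cube.

### 2.3 Some heuristics

Suppose that the coordinates of $s$ equal $0$ or $\Delta$, and that they are so numerous that thresholding makes a mistake with a small probability $\delta$. The risk is about $\delta\Delta^2$, which can be large. If we know that exactly $k$ coordinates are nonzero, the count reveals an isolated mistake, and reversing the least reliable decision nearly always corrects it. The risk is then much smaller.

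If the count may also be $k-1$, finding $k-1$ large coordinates is ambiguous. To keep the benefit of the correction, one has to lower the threshold for accepting a $k$-th coordinate. When the zero coordinates are much more numerous than the others, this creates false detections far more quickly than it removes omissions.

## 3 Construction and properties of the basic example

Throughout this section $\varepsilon=1$.

**Definition 3.1** *Given positive integers $k,l$ and numbers $1\le a\le b$, set $\Delta=a+b$, $n=k+l-1$ and $K=\{0,\Delta\}^n$. We denote by $A$ and $B$ the sets of points of $K$ with exactly $k$ and $k-1$ nonzero coordinates respectively, and we put*

$$H=k\,\mathbb P\Big[\Delta+Z_0<\max_{1\le i\le l}Z_i\Big].$$

**Proposition 3.1** *The least squares estimator on $A$ has risk at most $2\Delta^2H$ on $A$, and*

$$(3.4)\qquad r_M[A\cup B]\le\Delta^2\big(\max\{kQ(a),lQ(b)\}+2H\big).$$

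*Moreover, for every estimator $\tilde s$ and every $h\ge0$,*

$$(3.5)\qquad \sqrt{r[\tilde s,A]}+\left(\frac{k\varphi(a)}{l\varphi(b)}\,e^{-\Delta h}\,r[\tilde s,B]\right)^{1/2}\ge\Delta\sqrt{kQ(a+h)}.$$

**Proof** The least squares estimators $\hat s_A$ and $\hat s_B$ put the value $\Delta$ on the $k$, respectively $k-1$, largest observations. For $s\in A$, the loss of $\hat s_A$ is $2\Delta^2$ times the number of nonzero coordinates it misses. The observation at a missed coordinate is exceeded by the observation at some zero coordinate, and there are at most $l$ of those. The risk is therefore at most $2\Delta^2H$. The same holds for $\hat s_B$ on $B$.

Now use $\hat s_A$ if the $k$-th largest observation exceeds $b$, and $\hat s_B$ otherwise. The wrong one is chosen with probability at most $kQ(a)$ on $A$ and at most $lQ(b)$ on $B$. Since $\hat s_A$ and $\hat s_B$ differ in one coordinate, a wrong choice adds at most $\Delta^2$ to the loss. This proves (3.4).

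To prove (3.5), draw $s$ uniformly in $A$ and $i$ uniformly among its $k$ nonzero coordinates. Let $s'$ be obtained by setting this coordinate to zero. Then $s'$ is uniform in $B$ and, given $s'$, the index $i$ is uniform among its $l$ zero coordinates. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $(s,i,Y)$ when $Y$ has mean $s$ and $s'$ respectively. We have

$$\mathbb E(\tilde s_i-\Delta)^2\le r[\tilde s,A]/k,\qquad \mathbb E'\tilde s_i^{\,2}\le r[\tilde s,B]/l.$$

The event $F=\{Y_i\le b-h\}$ satisfies $\mathbb P[F]=Q(a+h)$, and on $F$

$$\frac{d\mathbb P}{d\mathbb P'}=e^{\Delta Y_i-\Delta^2/2}\le\frac{\varphi(a)}{\varphi(b)}e^{-\Delta h}.$$

By Minkowski's inequality,

$$\Delta\sqrt{\mathbb P[F]}\le\big(\mathbb E(\tilde s_i-\Delta)^2\big)^{1/2}+\big(\mathbb E[\tilde s_i^{\,2}\mathbb 1_F]\big)^{1/2}.$$

Changing the measure in the last term and multiplying by $\sqrt k$ gives (3.5). ∎

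The last step is the two-point argument of Lepskii (1990) and Brown and Low (1996), averaged over the edges of the cube between $A$ and $B$. We shall use two choices of the parameters.

**Corollary 3.1** *Fix $\theta\in(0,1/2)$. For $\Delta^{-1}\le R\le\Delta$, set*

$$a=\theta\Delta,\quad b=(1-\theta)\Delta,\quad\delta=R/\Delta^2,\quad k=\lfloor\delta/Q(a)\rfloor,\quad l=\lfloor\delta/Q(b)\rfloor.$$

*As $\Delta\to\infty$, uniformly in $R$, in $w\in[1,\Delta]$ and in the estimator $\tilde s$,*

$$(3.6)\qquad r_M[A]\le C_\theta R\,\delta^{\theta/(1-\theta)},\qquad r_M[A\cup B]\le(1+o(1))R,$$

$$(3.7)\qquad \sqrt{r[\tilde s,A]}+\sqrt{r[\tilde s,B]/w}\ge(1-o(1))\sqrt R\,w^{-\theta/2}.$$

*Furthermore $n\Delta^2\le e^{\Delta^2/2}$ for large $\Delta$.*

**Proof** Let $\beta=\varphi(b)/Q(b)\in(b,b+1/b)$. Conditioning on $\Delta+Z_0=b-u$ and using Lemma 8.1, we get

$$H\le k\int\varphi(a+u)\min\{1,lQ(b-u)\}\,du\le2a\delta\int e^{-au}\min\{1,\delta e^{\beta u}\}\,du=\frac{2\beta}{\beta-a}\,\delta^{1+a/\beta}.$$

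Here $\beta/(\beta-a)\le(1-\theta)/(1-2\theta)$ and $a/\beta=\theta/(1-\theta)+O(\Delta^{-2})$, while $\Delta^{-3}\le\delta\le\Delta^{-1}$. Proposition 3.1 then gives (3.6).

Both $k$ and $l$ tend to infinity, so that $kQ(a)\sim lQ(b)\sim\delta$ and $k\varphi(a)/(l\varphi(b))\to\theta/(1-\theta)<1$. With $h=\Delta^{-1}\log w$, Lemma 8.1 gives $Q(a+h)\ge(1-o(1))Q(a)w^{-\theta}$, and (3.7) follows from (3.5). Finally, $\log n\sim(1-\theta)^2\Delta^2/2$. ∎

**Corollary 3.2** *Let $k=l$, $a=b=\Delta/2\ge1$ and $R=k\Delta^2Q(\Delta/2)$. The least squares estimators on $A$ and $K$ satisfy*

$$(3.8)\qquad r[\hat s_A,A]\le8R^2/\Delta,\qquad r[\hat s_K,K]\le2R.$$

*For every estimator $\tilde s$ and every $w\in[1,e^\Delta]$,*

$$(3.9)\qquad \max\{w\,r[\tilde s,A],\ r[\tilde s,K]\}\ge R\sqrt w/30.$$

**Proof** By the union bound and Lemma 8.1,

$$H\le k^2Q(a\sqrt2)\le\sqrt\pi\,k^2\varphi(a)^2/a\le4\sqrt\pi\,a\,(kQ(a))^2\le4R^2/\Delta^3.$$

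This gives the first bound. The estimator $\hat s_K$ rounds each coordinate, and its risk is $(2k-1)\Delta^2Q(a)\le 2R$. With $h=\Delta^{-1}\log w\le1$, (3.5) and Lemma 8.1 give

$$\sqrt{w\,r[\tilde s,A]}+\sqrt{r[\tilde s,B]}\ge e^{-1}\sqrt R\,w^{1/4}.$$

Since $B\subset K$ and $4e^2<30$, (3.9) follows. ∎

## 4 The price of adaptation

We begin with a fixed noise level.

**Theorem 4.1** *Let $\varepsilon>0$, $\eta>0$ and $0<R_1<R_2<L$. There exist finite sets $\mathcal S_1\subset\mathcal S_2\subset\mathbb L_2([0,1])$ with*

$$\big|\varepsilon^{-2}r_M[\mathcal S_i](\varepsilon)-R_i\big|\le\eta,\qquad i=1,2,$$

*such that every estimator with $r[\tilde s,\mathcal S_2](\varepsilon)\le L\varepsilon^2$ satisfies $r[\tilde s,\mathcal S_1](\varepsilon)\ge(R_2-\eta)\varepsilon^2$.*

This is the worst that could happen, since a minimax estimator on $\mathcal S_2$ already has risk at most $(R_2+\eta)\varepsilon^2$ on $\mathcal S_1$. Note that $R_1$, $R_2/R_1$ and $L/R_2$ may all be arbitrarily large.

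In Lepski's asymptotic formulation, the sets do not depend on $\varepsilon$.

**Theorem 4.2** *Let $0<\kappa<1/4$. There exist compact sets $\mathcal S_1\subset\mathcal S_2\subset\mathbb L_2([0,1])$, with $\varepsilon^{-2}r_M[\mathcal S_1](\varepsilon)\to\infty$ as $\varepsilon\to0$, and a sequence $\varepsilon_j\to0$ such that, for all $j$,*

$$\inf_{\tilde s}\max_{i=1,2}\frac{r[\tilde s,\mathcal S_i](\varepsilon_j)}{r_M[\mathcal S_i](\varepsilon_j)}\ge\big(\log(1/\varepsilon_j)\big)^\kappa.$$

*In particular, no estimator is rate asymptotically minimax on both sets.*

The concentration assumption can therefore not be deleted from Lepski's list, even for the $\mathbb L_2$-loss. The restriction to a sequence is necessary, as the following consequence of splitting shows.

**Proposition 4.1** *Let $\mathcal S_1\subset\mathcal S_2$ be bounded, with $\varepsilon^{-2}r_M[\mathcal S_1](\varepsilon)\to\infty$. There is an estimator $\tilde s$ such that, for each $\eta>0$, the inequalities $r[\tilde s,\mathcal S_i]\le(1+\eta)r_M[\mathcal S_i]$, $i=1,2$, hold at $\varepsilon=e^{-u/2}$ for all $u\in[0,U]$ outside a set of measure $o(U)$ as $U\to\infty$.*

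**Proof** The functions $f_i(u)=r_M[\mathcal S_i](e^{-u/2})$ are bounded, nonincreasing and eventually larger than $e^{-u}$. Let $\tau=(e^uf_1(u))^{-1/2}$, which tends to $0$, and let $Z'$ be an independent copy of $Z$. The sequences $Y+\varepsilon\sqrt\tau Z'$ and $Y-\varepsilon Z'/\sqrt\tau$ are independent. From the first, compute estimators which are minimax up to $\varepsilon^2$ on $\mathcal S_1$ and $\mathcal S_2$. Let $\tilde s$ be the projection of the second on their affine span. Then

$$r[\tilde s,\mathcal S_i](\varepsilon)\le f_i(u-\tau)+\varepsilon^2(2+1/\tau)=f_i(u-\tau)+o(f_i(u)).$$

For fixed $\gamma>0$ we eventually have $\tau\le\gamma$, and

$$\int_0^U\log\frac{f_i(u-\gamma)}{f_i(u)}\,du=\int_{-\gamma}^0\log f_i-\int_{U-\gamma}^U\log f_i\le\gamma(U+C).$$

Since $\gamma$ is arbitrary, Markov's inequality concludes the proof. ∎

With infinitely many sets, every small noise level can be bad.

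**Theorem 4.3** *There is an increasing sequence of finite sets $\mathcal S_m$, all contained in one compact subset of $\mathbb L_2([0,1])$, such that for every sufficiently small $\varepsilon$,*

$$\inf_{\tilde s}\sup_m\frac{r[\tilde s,\mathcal S_m](\varepsilon)}{r_M[\mathcal S_m](\varepsilon)+\varepsilon^2}\ge c\big(\log(1/\varepsilon)\big)^{1/12}.$$

Finally, the linear spaces in Birgé's theorem cannot be replaced by general closed sets.

**Theorem 4.4** *For every $\varepsilon>0$ and every sufficiently large odd $n$, there are finite sets $\mathcal S_1\subset\mathcal S_2$ in an $n$-dimensional space whose least squares estimators $\hat s_1,\hat s_2$ satisfy, with a universal $c>0$,*

$$\inf_{\tilde s}\max_{s\in\mathcal S_2}\frac{\mathbb E_s\|\tilde s-s\|^2}{\min_{i=1,2}\mathbb E_s\|\hat s_i-s\|^2+\varepsilon^2}\ge c(\log n)^{1/8}.$$

In all these statements $\tilde s$ ranges over all estimators, not only over selection rules.

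## 5 Proofs of the lower bounds

### 5.1 Proof of Theorem 4.1

Take $\varepsilon=1$ and $R=R_2-R_1$. We may assume $\eta<R$. Choose first $w$ large and then $\theta$ small, so that

$$\sqrt R\,w^{-\theta/2}-\sqrt{L/w}>\sqrt{R-\eta}.$$

For large $\Delta$, Corollary 3.1 gives $r_M[A]\le\eta$ and $r_M[A\cup B]\le R+\eta$. It also shows that an estimator with risk at most $L$ on $B$ has risk at least $R-\eta$ somewhere on $A$.

Let $T$ be a cube with $r_M[T]=R_1$, and set $\mathcal S_1=A\times T$ and $\mathcal S_2=(A\cup B)\times T$. Then $R_1\le r_M[\mathcal S_1]\le R_1+\eta$ and $r_M[\mathcal S_2]\le R_2+\eta$.

Let $\tilde s=(\tilde s',\tilde s'')$ have risk at most $L$ on $\mathcal S_2$, and draw $s''$ uniformly in $T$. Then $\tilde s'$ is a randomized estimator with risk at most $L$ on $B$, so its risk is at least $R-\eta$ at some $s'\in A$. At this $s'$, the average risk of $\tilde s''$ is at least the Bayes risk $R_1$. Hence $r[\tilde s,\mathcal S_1]\ge R_2-\eta$. Since $L>R_2$, this also proves that $r_M[\mathcal S_2]\ge R_2-\eta$. ∎

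### 5.2 Proof of Theorem 4.2

Choose $\theta<1/2$ with $\theta(1-\theta)>\kappa$. For $j\ge j_0$, with $j_0$ large, set $u_j=4^j$ and $\varepsilon_j=e^{-u_j/2}$. Let $A_j,B_j,K_j$ be the sets of Corollary 3.1 with $\Delta^2=u_j$ and $R=u_j^\theta$, multiplied by $\varepsilon_j$. The squared diameter $d_j^2$ of $K_j$ is at most $e^{-u_j/2}$. On disjoint blocks of coordinates, define

$$T=\prod_{i\ge1}[0,\exp(-2^i)],\qquad\mathcal S_1=T\times\prod_jA_j,\qquad\mathcal S_2=T\times\prod_j(A_j\cup B_j).$$

These are closed subsets of a box with square-summable sides, hence compact.

Let $N(\varepsilon)$ be the number of sides of $T$ of length at least $\varepsilon$. It is of order $\log\log(1/\varepsilon)$. Since $T$ contains $\{0,\varepsilon\}^{N(\varepsilon)}$, we have $\varepsilon^{-2}r_M[\mathcal S_1](\varepsilon)\ge\rho(1)N(\varepsilon)\to\infty$. Projection on these coordinates gives $r_M[T](\varepsilon_j)\le C\varepsilon_j^2\log u_j$.

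At noise level $\varepsilon_j$, estimate the blocks $i>j$ by zero. This costs at most $\sum_{i>j}d_i^2\le\varepsilon_j^2$. Estimate the blocks $i<j$ by rounding. The side of $K_i$ is at least $2\varepsilon_i$ and $Q(t)\le2t^{-4}$, so this costs at most

$$\sum_{i<j}d_i^2\,Q(\varepsilon_i/\varepsilon_j)\le2e^{-3u_j/2}\sum_id_i^2\le\varepsilon_j^2.$$

For block $j$ we use (3.6), in which $R\,\delta^{\theta/(1-\theta)}=1$. With $w=u_j^\theta/\log u_j$, we obtain altogether

$$\max\{w\,r_M[\mathcal S_1](\varepsilon_j),\ r_M[\mathcal S_2](\varepsilon_j)\}\le C\varepsilon_j^2u_j^\theta.$$

Now freeze all coordinates outside block $j$ at those of a point of $\mathcal S_1$. By (3.7), every estimator satisfies, for large $j$,

$$\max\{w\,r[\tilde s,\mathcal S_1](\varepsilon_j),\ r[\tilde s,\mathcal S_2](\varepsilon_j)\}\ge\varepsilon_j^2u_j^\theta w^{1-\theta}/5.$$

One of the two ratios in the theorem is thus at least $cw^{1-\theta}$, which exceeds $u_j^\kappa$ for large $j$. We discard the first terms of the sequence $(\varepsilon_j)$. ∎

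### 5.3 Proof of Theorem 4.3

Start from a large $u_1$ and set $u_{g+1}=u_g+4\log u_g/(3u_g)$. Since $u_{g+1}^2\ge u_g^2+1$, we have $u_g\ge\sqrt g$. Let $A_g\subset K_g$ be the sets of Corollary 3.2 with

$$\Delta^2=u_g,\qquad k_g=\big\lceil u_g^{-2/3}/Q(\sqrt{u_g}/2)\big\rceil,$$

multiplied by $e^{-u_g/2}$. The squared diameter of $K_g$ is at most $e^{-u_g/2}$, so $\prod_gK_g$ is compact. Fix points $v_g\in A_g$ and define the increasing sequence

$$\mathcal S_{2g-1}=\prod_{i<g}K_i\times A_g\times\prod_{i>g}\{v_i\},\qquad\mathcal S_{2g}=\prod_{i\le g}K_i\times\prod_{i>g}\{v_i\}.$$

At noise level $\varepsilon=e^{-u/2}$ with $u\ge u_i$, Corollary 3.2 applies to block $i$ with parameters

$$\Delta_i(u)^2=u_ie^{u-u_i}\ge u,\qquad R_i(u)=k_i\Delta_i(u)^2Q(\Delta_i(u)/2).$$

We have $u_i^{1/3}\le R_i(u_i)\le2u_i^{1/3}$ and, by Lemma 8.1,

$$(5.10)\qquad-\Delta_i(u)^2/8\le(\log R_i)'(u)\le1-\Delta_i(u)^2/8.$$

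On $[u_i,u_{i+2}]$ we have $\Delta_i(u)^2=u_i+O(\log u_i)$. Hence, on this interval, $R_i(u)$ is within constant factors of $u_i^{1/3}\exp(-u_i(u-u_i)/8)$.

Let $u\in[u_g,u_{g+1}]$ with $g\ge2$, and put $R=R_g(u)$ and $w=u^{1/6}$. The preceding estimate gives

$$cw\le R\le Cw^2,\qquad R_{g-1}(u)\le CR/w.$$

By (5.10), $R_i$ is decreasing, and across each interval $[u_j,u_{j+1}]$ with $j\ge i$ it is multiplied by at most $2u_i^{-1/6}\le1/2$. Thus $R_i(u_{i+2})\le8$ and $\sum_{i\le g-2}R_i(u)\le16$. It follows from (3.8) that

$$\varepsilon^{-2}r_M[\mathcal S_{2g-1}](\varepsilon)+1\le\frac{8R^2}{w^3}+2\sum_{i<g}R_i(u)+1\le\frac{CR}w,\qquad\varepsilon^{-2}r_M[\mathcal S_{2g}](\varepsilon)+1\le CR.$$

By (3.9) applied to block $g$, one of the two corresponding ratios is at least $c\sqrt w=cu^{1/12}$. ∎

### 5.4 Proof of Theorem 4.4

Take $\varepsilon=1$ and $n=2k-1$. In Corollary 3.2, choose $\Delta\ge2$ such that $R=\sqrt\Delta$. This is possible for large $k$, and $\Delta^2\sim8\log n$. Set $\mathcal S_1=A$ and $\mathcal S_2=K$. By (3.8), the denominator in the theorem is at most $9$ on $A$ and at most $3R$ on $K$. By (3.9) with $w=R$, either $r[\tilde s,A]\ge\sqrt R/30$ or $r[\tilde s,K]\ge R^{3/2}/30$. The maximal ratio is therefore at least $\Delta^{1/4}/270$. ∎

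## 6 Adding one arbitrary estimator

We return to the setting of Birgé (2001). Let $\hat s_m$, $m\ge1$, be the projection estimators on a finite or infinite nested family of linear spaces $S_m$, with finite dimensions $1\le D_1<D_2<\cdots$. By Theorem 4.4, two arbitrary estimators cannot be added to this family. One can.

**Theorem 6.1** *There is a universal constant $C$ such that, for any $\varepsilon$, any such family and any estimator $\hat s_0$, one can construct an estimator $\tilde s$ satisfying, for all $s\in\mathbb L_2([0,1])$,*

$$\mathbb E_s\|\tilde s-s\|^2\le C\min\Big\{\inf_{m\ge1}\mathbb E_s\|\hat s_m-s\|^2,\ \ \mathbb E_s\|\hat s_0-s\|^2+\varepsilon^2\Big\}.$$

Following Lepski's idea, we keep $\hat s_0$ unless it is too far from a reliable estimator. The squared tolerance should be of the order of the best projection risk, which cannot be estimated in general. However, when $\hat s_0$ is better than all the $\hat s_m$, it indicates the direction of their bias, and a bias in a known direction can be tested. To do so we add so little noise that the law of $\hat s_0$ is barely affected.

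### 6.1 Construction of the estimator

Let $\varepsilon=1$. We may assume that $D_1=1$, since adding a line to the family only strengthens the claim. We choose the basis so that $S_m$ corresponds to the first $D_m$ coordinates, and set

$$R^*=\inf_{m\ge1}\mathbb E_s\|\hat s_m-s\|^2=\min_{m\ge1}\{D_m+d(s,S_m)^2\}\ge1.$$

Let $\Pi_j$ be the projection on the largest $S_m$ with $D_m\le4^j$. Let $\tau_j=3^{-j}$ and let $Z'$ be an independent copy of $Z$. For each $j\ge1$, the sequences

$$U_j=Y+\sqrt{\tau_j}\,Z',\qquad V_j=Y-Z'/\sqrt{\tau_j}$$

are independent. Let $t_j$ be the value of $\hat s_0$ computed from

$$Y^{(j)}=\Pi_{j+2}U_j+(1+\tau_j)^{-1/2}(I-\Pi_{j+2})U_j.$$

Let $e_j$ be the unit vector in the direction of $(I-\Pi_j)t_j$, with $e_j=0$ if this vector vanishes. Given $t_j$, the variable $T_j=\langle e_j,V_j\rangle$ is normal, with mean $\langle e_j,s\rangle$ and variance at most $1+3^j$. It exceeds its mean by at least $2^{j-1}$ with probability at most $q_j=\exp(-(4/3)^j/16)$, and the same holds for deviations below the mean. Define

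$$\hat J=\sup\{j\ge1\mid T_j\ge2^j\},\qquad\sup\emptyset=0.$$

Let $\bar s$ be the estimator of Lemma 8.3. Our estimator $\tilde s$ is the projection of $\hat s_0$, computed from $Y$, on the closed ball $\mathcal B$ with centre $\bar s$ and radius $32\cdot2^{\hat J}$.

### 6.2 Comparison with the projection estimators

If $4^{j-1}\ge R^*$, the range of $\Pi_j$ contains an optimal space, so that $\langle e_j,s\rangle\le\|(I-\Pi_j)s\|\le2^{j-1}$. Then $\mathbb P[T_j\ge2^j]\le q_j$. Hence $\hat J$ is finite a.s. and

$$\mathbb E\,4^{\hat J}\le4R^*+\sum_j4^jq_j\le CR^*.$$

Since $\|\tilde s-s\|\le\|\bar s-s\|+32\cdot2^{\hat J}$, Lemma 8.3 gives $\mathbb E\|\tilde s-s\|^2\le CR^*$.

### 6.3 Comparison with the additional estimator

Let $r_0=\mathbb E\|\hat s_0-s\|^2$. If $R^*<64$, the previous bound suffices. Otherwise, choose $j\ge2$ with $4^{j+1}\le R^*<4^{j+2}$. Then

$$\|(I-\Pi_j)s\|^2\ge R^*-4^j\ge3\cdot4^j,\qquad\|(I-\Pi_{j+2})s\|^2\le4^{j+2}.$$

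If $\|t_j-s\|\le2^j/10$, the first inequality gives

$$\langle e_j,s\rangle\ge\|(I-\Pi_j)t_j\|-2^j/10\ge(\sqrt3-1/5)2^j\ge3\cdot2^{j-1}.$$

Apply Lemma 8.2 to $Y^{(j)}$ with $p=j$. By the second inequality, the exponent in that lemma is at most $16j(4/9)^j\le7$. Therefore, using Markov's inequality,

$$\mathbb P[\hat J<j]\le q_j+\mathbb P\big[\|t_j-s\|>2^j/10\big]\le q_j+4e^7(100r_0+1)4^{-j}\le C(r_0+1)/R^*.$$

Let $\xi$ be as in Lemma 8.3. If $\hat J\ge j$ and $\xi\le4R^*$, then $\|\bar s-s\|^2\le64R^*\le32^2\,4^{\hat J}$. In that case $s\in\mathcal B$, and so $\|\tilde s-s\|\le\|\hat s_0-s\|$. In all cases $\tilde s$ lies on the segment between $\bar s$ and $\hat s_0$, so its loss is at most the sum of theirs. Consequently

$$\mathbb E\|\tilde s-s\|^2\le r_0+32R^*\big(\mathbb P[\hat J<j]+\mathbb P[\xi>4R^*]\big)+8\,\mathbb E\xi\le C(r_0+1).$$

This completes the proof of Theorem 6.1. ∎

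## 7 Conclusion

For the $\mathbb L_2$-loss, adaptation over two sets is possible, up to a constant factor and an additive $\varepsilon^2$, in two general situations. The first, covered by (1.3), is when both minimax risks change by a bounded factor as the noise level is doubled. This is always so for convex sets, by scaling. The second, covered by Theorem 6.1, is when a linear projection estimator is minimax up to a constant on one of the sets, the other set being arbitrary. Our examples show that nesting and compactness alone are not enough.

Theorem 4.1 gives the exact worst case in terms of the two minimax risks. We do not claim that the exponents in Theorems 4.2 to 4.4 are optimal. In particular, we do not know whether the price of adaptation over two fixed bounded sets with nonparametric rates can be a power of $1/\varepsilon$.

## 8 Appendix

The three lemmas below are of a standard kind.

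**Lemma 8.1** *For $t>0$, $t<\varphi(t)/Q(t)<t+1/t$, and $Q(t-u)\le Q(t)\exp(u\varphi(t)/Q(t))$ for all real $u$. If $a\ge1$ and $0\le h\le1$, then $\varphi(a)\le2aQ(a)$ and $Q(a+h)\ge Q(a)e^{-(a+2)h}$.*

**Proof** The first inequalities are the classical bounds on Mills' ratio, and the next one expresses the concavity of $\log Q$. The last two follow from the first, since $a+1/a\le2a$ and $-(\log Q)'\le a+2$ on $[a,a+1]$. ∎

**Lemma 8.2** *Let $p\ge2$ and $0<\tau\le1/(2p)$. Let $\mathbb P_s$ be the law of $Y$ for $\varepsilon=1$. Let $\mathbb P'$ be the law of independent variables distributed as $\mathcal N(s_i,1+\tau)$ for $i\le d$ and as $\mathcal N(s_i/\sqrt{1+\tau},1)$ for $i>d$. For every event $F$,*

$$\mathbb P'[F]\le4\exp\Big[\frac{p\tau^2}2\Big(d+\sum_{i>d}s_i^2\Big)\Big]\big(\mathbb P_s[F]+4^{-p}\big).$$

**Proof** Let $\Lambda=d\mathbb P'/d\mathbb P_s$. A direct computation gives

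$$\log\mathbb E_s\Lambda^p=-\frac d2\big[(p-1)\log(1+\tau)+\log(1-(p-1)\tau)\big]+\frac{p(p-1)}2\Big(1-\frac1{\sqrt{1+\tau}}\Big)^2\sum_{i>d}s_i^2.$$

Since $\log(1+\tau)\ge\tau-\tau^2/2$ and $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$, this is at most $p^2\tau^2(d+\sum_{i>d}s_i^2)/2$. Hölder's inequality gives $\mathbb P'[F]\le(\mathbb E_s\Lambda^p)^{1/p}\,\mathbb P_s[F]^{1-1/p}$. We conclude with $x^{1-1/p}\le4\max\{x,4^{-p}\}$. ∎

**Lemma 8.3** *In the setting of Section 6.1, let $\hat m$ minimize $8D_m-\|\hat s_m\|^2$ over $m\ge1$, and let $\bar s=\hat s_{\hat m}$. Then $\|\bar s-s\|^2\le32R^*+8\xi$, where $\xi=\sup_{d\ge0}\sum_{i\le d}(Z_i^2-2)$ satisfies $\mathbb E\xi\le4$.*

**Proof** Since $\mathbb E\exp((Z_1^2-2)/4)=\sqrt{2/e}<1$, the maximal inequality for supermartingales gives $\mathbb P[\xi>x]\le e^{-x/4}$. Thus $\mathbb E\xi\le4$. The minimizer exists a.s. because $\|\hat s_m\|^2\le2\|s\|^2+4D_m+2\xi$. Let $t$ be the projection of $s$ on $S_m$. By the definition of $\hat m$,

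$$\|\bar s-s\|^2+8D_{\hat m}\le\|t-s\|^2+8D_m+2\langle\bar s-t,Z\rangle.$$

As $\bar s-t\in S_{m\vee\hat m}$, the last term is at most

$$4(2D_{m\vee\hat m}+\xi)+\tfrac14\|\bar s-t\|^2\le8D_m+8D_{\hat m}+4\xi+\tfrac12\|\bar s-s\|^2+\tfrac12\|t-s\|^2.$$

Hence $\|\bar s-s\|^2\le3\|t-s\|^2+32D_m+8\xi$, and we optimize over $m$. ∎
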